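# A Short Proof of Unobservability for Rotational Calibration of (Global-pose aided) VIO under Pure Translational Straight Line Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Richard and Olivares-Mendez showed that visual-inertial odometry (VIO), with unknown features and IMU biases, cannot fully calibrate the IMU-camera rotation while the platform follows a straight line without rotating. At least one degree of freedom (DoF) is unobservable, even with global pose measurements. Without such measurements, all three are unobservable at constant velocity. Their proof uses explicit formulas for the observability matrix. We give a proof that computes no entry of this matrix. A change of the calibration is cancelled exactly by turning either the scene or the IMU, and the published null vectors are the derivatives of these two substitutions. We also show that the linearized global-pose aided system loses exactly one DoF of the calibration, provided that the pose and a perspective image of one feature are measured together at three distinct positions on the line.

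## I. Introduction

A VIO estimator needs the rotation between its IMU and its camera, and often estimates it online. Whether this succeeds depends on the motion. The rotation is observable under sufficient excitation, both with a calibration target [2] and without one [3]. Degenerate motions were studied in [4], where the rotation was listed as observable under pure translation.

Song, Richard and Olivares-Mendez [1] corrected that entry for straight lines. Their theorem consists of four lemmas, summarized in Table I. Their proof takes the closed-form observability matrix and transition blocks from [4], [5], repairs two of the formulas, and multiplies the result by candidate null vectors. The multiplications are short, but they rest on the linearization and integration of the inertial dynamics, and the candidates must be found separately. This leads to our question:

***Can the theorem be read directly from the sensor equations?***

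It can. The camera measurement depends on a product of three factors: the calibration, the IMU orientation, and the position of the feature relative to the IMU. On a straight line, the third factor can cancel a rotation of the first about the direction of travel. At constant velocity, the second factor can cancel any rotation of the first, and the accelerometer bias hides the change.

**TABLE I.** Unobservable DoF of the rotational calibration for a non-rotating platform, according to [1]. Lemmas 1–4 are numbered as in [1].

| Motion | Pure VIO | Global-pose aided VIO |
|---|---|---|
| Straight line | at least one (Lemma 1) | at least one (Lemma 3) |
| Straight line, constant velocity | all three (Lemma 2) | at least one (Lemma 4) |

The ingredients have earlier sources. Continuous symmetries were developed as an observability tool by Martinelli [6], and were recently used for measurement delays in [7]. Hernandez, Tsotsos and Soatto [8] describe indistinguishable visual-inertial trajectories through constant changes of the world and body frames. In hand-eye calibration, a pure translation constrains the unknown rotation only through the image of its direction [9], which is the geometry behind Lemma 1. The exchange of tilt for accelerometer bias on a non-rotating platform, used in Lemma 2, is known from Wu and Roumeliotis [10]. Our contribution is to obtain the whole theorem of [1], including its explicit null vectors, from two substitutions of this kind. No result of these works is assumed in the proofs.

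## II. Notation

We use the state of [1], in the same order:

$$x=(R,\ b_g,\ v,\ b_a,\ p,\ C,\ f).$$

Here $R={}^I_GR$ is the IMU orientation, and $p$ and $v=\dot p$ are its global position and velocity. The biases $b_g,b_a$, the rotational calibration $C={}^C_IR$ and the global feature position $f$ are unknown constants. If there are several features, each is treated like $f$. We write $[u]_\times w=u\times w$, so that $A[u]_\times=[Au]_\times A$ for every rotation $A$.

**Sensors.** With $\dot R=-[\omega]_\times R$, the noise-free IMU readings and camera measurement are

$$\omega_m=\omega+b_g,\qquad a_m=R(\ddot p+g)+b_a, \tag{1}$$

$$z=\pi(y),\qquad y=C\,R\,(f-p)+\ell. \tag{2}$$

The gravity vector $g$ has the sign used in [1], the translational extrinsic parameter $\ell={}^Cp_I$ is fixed and arbitrary, and $\pi$ is the camera projection. Global-pose aided VIO also measures $(R,p)$. Two state trajectories are *indistinguishable* if they give the same IMU readings and the same measurements.

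**Error coordinates.** Vectors have additive errors, and a rotation $A$ is perturbed as $\exp(-[\theta]_\times)A$. Thus a curve of rotations with derivative $-[\theta]_\times A$ has tangent $\theta$.

**Observability matrix.** The block for time $t_k$ is $M_k=H_k\Phi(k,1)$, the measurement Jacobian times the state transition matrix. In the aided configuration it is written $M_k^{(g)}$. By the chain rule, this block is the derivative of the measurement at $t_k$ with respect to $x(t_1)$, with the IMU readings held fixed. Since a constant has derivative zero, we have:

> $(\ast)$ If a smooth family of indistinguishable trajectories passes through the true one, then its tangent at time $t_1$ lies in the right null space of every block.

**Motion.** Pure translational straight line motion means that $R$ is constant and

$$R\,(p(t)-p_1)=s(t)\,d,\qquad p_1=p(t_1), \tag{3}$$

where $s$ is a scalar function and the unit vector $d$ is the direction of travel in the IMU frame.

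## III. Observability Analysis for Pure VIO

**Lemma 1.** *Under motion (3), for every rotation $S$ about $d$ there is an indistinguishable trajectory with calibration $CS$. Moreover, $M_kN_1=0$ for all $k$, where*

$$N_1=\begin{bmatrix}0_{15\times1}\\ Cd\\ -[f-p_1]_\times R^Td\end{bmatrix}.$$

*Proof.* We turn the scene about the line. Describe the feature by $r=R(f-p_1)$, so that $y=C(r-sd)+\ell$, and substitute

$$(C,\ r)\ \longmapsto\ (CS,\ S^Tr). \tag{4}$$

Since $Sd=d$, the point $y$ is unchanged at all times. Neither $C$ nor $f$ occurs in (1), so the IMU readings are unchanged too.

Take $S=\exp(-\varepsilon[d]_\times)$. At $\varepsilon=0$, the calibration has derivative $-[Cd]_\times C$, and $f=p_1+R^Tr$ has derivative $R^T(d\times r)=-[f-p_1]_\times R^Td$. The tangent is therefore $N_1$, and $(\ast)$ applies. ∎

**Lemma 2.** *Under motion (3) with constant velocity, for every rotation $S$ there is an indistinguishable trajectory with calibration $CS$. Moreover, $M_kN_2=0$ for all $k$, where*

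$$N_2=\begin{bmatrix}R\\ 0_3\\ 0_3\\ -R[g]_\times\\ 0_3\\ -CR\\ 0_3\end{bmatrix}.$$

*Proof.* We turn the IMU. The sensor equations are now

$$\omega_m=b_g,\qquad a_m=Rg+b_a,\qquad y=CR(f-p)+\ell.$$

They involve $C$, $R$ and $b_a$ only through $CR$ and $Rg+b_a$. Both are preserved by the substitution of constants

$$(C,\ R,\ b_a)\ \longmapsto\ (CS,\ S^TR,\ b_a+Rg-S^TRg). \tag{5}$$

For $w\in\mathbb R^3$, take $S=\exp(\varepsilon[Rw]_\times)$. At $\varepsilon=0$, the three entries have derivatives

$$[CRw]_\times C,\qquad -[Rw]_\times R,\qquad R(w\times g)=-R[g]_\times w.$$

The tangent is therefore $N_2w$, and $(\ast)$ applies. ∎

**Remark.** The calibration block $Cd$ of $N_1$ is nonzero, and the calibration block $-CR$ of $N_2$ is invertible. This gives the pure VIO column of Table I. The proof of Lemma 2 also works for a non-rotating platform with any constant acceleration $a$: replace $g$ by $g+a$ throughout. A varying speed is therefore not always enough to recover any DoF of the calibration.

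## IV. Observability Analysis for Global-pose aided VIO

To treat the additional sensor, we only need to see which substitution changes the pose $(R,p)$.

**Lemma 3.** *Under motion (3), the trajectories (4) remain indistinguishable when the global pose is measured, and $M_k^{(g)}N_1=0$ for all $k$.*

*Proof.* Substitution (4) changes neither $R$ nor $p$. Apply $(\ast)$. ∎

**Lemma 4.** *Under motion (3) with constant velocity, $M_k^{(g)}N_1=0$ still holds for all $k$, whereas $M_k^{(g)}N_2w\neq0$ for every $w\ne0$.*

*Proof.* The first claim is contained in Lemma 3. Along the family (5) with tangent $N_2w$, the measured orientation $S^TR$ has tangent $Rw\neq0$. ∎

This completes the proof of the theorem of [1]. We add a converse, which is not needed for Table I.

**Lemma 5.** *Under motion (3), suppose that the global pose and a perspective image of one feature are measured together at three distinct positions. Then every common null vector of the blocks $M_k^{(g)}$ has its calibration block in the span of $Cd$.*

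*Proof.* Let $\phi$ be the calibration block, and let $\delta$ denote the first-order variation along the null vector. Write $y=e-sc$, with $e=CR(f-p_1)+\ell$ and $c=Cd$.

At the three measurement times the pose has zero variation, so only $C$ and $f$ vary in (2). Hence $\delta y=\delta e-s\,\delta c$, where $\delta e$ and $\delta c=c\times\phi$ are the same at all three times. The derivative of a perspective projection at $y$ has kernel spanned by $y$, so

$$(e-sc)\times(\delta e-s\,\delta c)=0$$

for three distinct values of $s$. The left side is a polynomial of degree at most two in $s$, so its coefficient $c\times\delta c$ vanishes. But $\delta c$ is also orthogonal to $c$. Thus $c\times\phi=0$. ∎

**Remark.** Under the hypotheses of Lemma 5, exactly one DoF of the calibration is unobservable in the linearized system. At constant velocity, global pose measurements therefore reduce the count from three to one.

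## V. Comments on Results in [1]

The lemmas of [1] call $N_1$ and $N_2$ the corresponding right null spaces. What is proved there, and in Lemmas 1–4 above, is membership in the null space. The full null space can be larger. For pure VIO it always contains the global translations.

The discussion in [1] also counts roll, pitch and yaw separately, according to which entries of $Cd$ are nonzero. This gives between one and three affected angles in the aided configuration. Under the hypotheses of Lemma 5, these angles describe a single unobservable axis.

We ran no new experiments, but the published simulations illustrate this point. In the eleven aided constant-velocity runs for Case-2 in the supplement of [1], the final roll error ranges from $0.56^\circ$ to $6.66^\circ$. The ratio of pitch error to roll error nevertheless stays between $0.39$ and $0.43$, as one expects from a one-parameter ambiguity.

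## VI. Conclusion

The unobservability of the rotational calibration under pure translational straight line motion follows from substitutions (4) and (5). The first turns the scene and is invisible to a global pose sensor. The second turns the IMU and is detected by such a sensor. The proof needs no formula for a transition matrix or a measurement Jacobian, and it produces the null vectors by differentiation. Since both substitutions are exact for finite rotations, the ambiguity is present in the nonlinear model as well as in its linearization.
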